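# The Price of Ignoring Time Order in Partially Linear Models under Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that fit nuisance functions on the full sample, or cross-fit with random folds, use a time series only through its unordered observations. We determine what such *order-blind* estimators can achieve in a partially linear model with stationary, geometrically $\beta$-mixing data. For every bounded convex nuisance class, their minimax risk is $n^{-1/2}+\varepsilon_n^2$ up to logarithms, where $\varepsilon_n$ is the nonparametric rate of the class. The familiar $n^{-1/4}$ requirement is therefore necessary, up to logarithms. Over a Hölder ball, Robinson's estimator with full-sample deep networks attains the bound. When the two nuisance functions have smoothness $s_m$ and $s_g$ in dimension $d$, the $\sqrt n$ threshold is $s_m+s_g=d$ for order-blind estimators and $s_m+s_g=d/2$ for estimators that may use time order. The lower bounds come from a mixing process that, once shuffled, is nearly indistinguishable from an independent sample with a different coefficient.

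## 1 Introduction

The partially linear model of Engle et al. (1986) and Robinson (1988) is the basic example of inference after machine learning. One observes $Z_t=(Y_t,T_t,X_t)$ for $t=1,\dots,n$, where
$$
\begin{aligned}
Y_t&=T_t\theta_0+g_0(X_t)+u_t, & E[u_t\mid T_t,X_t]&=0,\\
T_t&=m_0(X_t)+v_t, & E[v_t\mid X_t]&=0 .
\end{aligned}\tag{1}
$$
The treatment $T_t$ is scalar, $X_t\in[0,1]^d$, and the process is stationary. Its mixing coefficient $\beta(j)$ is the total variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge j})$ and the product of the two marginal laws.

Brown (2024) fits $E[T_t\mid X_t]$ and $E[Y_t\mid X_t]$ by deep neural networks (DNNs) on the full sample. He shows that Robinson's estimator is then $\sqrt n$-consistent and asymptotically normal under geometric mixing, provided both functions have smoothness above $d$. Because the sample is not split, the analyst never has to decide which observations are nearly independent. This paper asks how far any method with that feature can go.

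Call an estimator **order-blind** if it is a possibly randomized function of the empirical distribution of $Z_1,\dots,Z_n$. Equivalently, it can be computed after the observations have been shuffled. Full-sample sieve estimators are order-blind. So are random-fold cross-fitting, leave-one-out corrections and higher-order influence function estimators, when their first stages ignore time. With independent data the restriction costs nothing, since the empirical distribution is sufficient.

We show that it has a polynomial cost under geometric mixing, however small the mixing constants are. Theorem 2 gives the order-blind minimax rate for every bounded convex class. Theorem 3 gives the following thresholds for Hölder classes.

| Data | Estimators | Threshold for $\sqrt n$ estimation |
|---|---|---|
| independent | all, or order-blind | $s_m+s_g=d/2$ |
| geometrically mixing | all | $s_m+s_g=d/2$ |
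| geometrically mixing | order-blind | $s_m+s_g=d$ |

To see the mechanism, divide the covariate space into $K$ cells. Within a cell, the treatment of one observation may covary with the outcome of another. Methods for independent data attribute this covariance to confounding and subtract it. But suppose covariates sometimes stay in a cell for consecutive periods, and treatment carries over to the next outcome. Then a covariance of order $K/n$ appears without confounding. Theorem 1 shows that the two explanations can nearly agree on the entire distribution of the shuffled sample, so no order-blind correction separates them.

The paper contributes to two literatures. The first gives sufficient conditions for inference with dependent data without time-based splitting. It includes Andrews (1994), Chen and Shen (1998) and Brown (2024). Cao and Leung (2025) extend the stability approach of Chen, Syrgkanis and Austern (2022) to mixing data. Chen and Chiang (2026) treat multiway clustering, and Balkus, Laith and Hejazi (2026) argue for random folds. Bias of order $K/n$ is known for particular estimators (Nickell, 1981; Mikusheva and Sølvsten, 2023). To our knowledge, ours is the first lower bound for all order-blind estimators.

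The second literature concerns optimal rates with independent data. There the $n^{-1/4}$ condition is unnecessary for Hölder classes (Donald and Newey, 1994; Robins et al., 2009; Newey and Robins, 2018). Gu (2026) obtains lower bounds for black-box learners by choosing a hard nuisance class. Our bound holds for each bounded convex class, including those where independent data permit faster rates.

**Notation.** We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $[n]=\{1,\dots,n\}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on the constants in Assumption 1 and, for Hölder classes, on dimension and smoothness. All bounds are for $n$ larger than such a constant.

## 2 Order-Blind Inference in Partially Linear Models

Let $\mathcal M$ and $\mathcal G$ be nonempty classes of measurable functions from $[0,1]^d$ to $[-1/4,1/4]$. They may depend on $n$. Each is assumed to have a countable subclass of which every member is a pointwise limit.

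**Assumption 1.** Model (1) holds, and for constants $C_\beta,c_\beta>0$ and $\kappa\in(0,1/2]$:

1. $(Z_t)$ is strictly stationary and $\beta(j)\le C_\beta e^{-c_\beta j}$ for $j\ge1$;
2. $|Y_t|\le1$, $|T_t|\le1$ and $Ev_t^2\ge\kappa$;
3. $m_0\in\mathcal M$ and $g_0\in\mathcal G$.

The distribution of $X_t$ is unrestricted, and the errors may be serially correlated. The assumption gives $|u_t|,|v_t|\le2$ and $|\theta_0|\le\kappa^{-1/2}$. Every ratio estimator below is truncated at $\pm2\kappa^{-1/2}$ and set to zero if its denominator vanishes.

Let $R_n(\mathcal M,\mathcal G)=\inf_{\hat\theta}\sup_PE_P|\hat\theta-\theta_0|$, with the supremum over laws satisfying Assumption 1. Define $R_n^{\rm blind}$ in the same way, with the infimum over order-blind estimators. An estimator has the **oracle expansion** if, uniformly over these laws,
$$
\sqrt n(\hat\theta-\theta_0)=\frac1{Ev_t^2}\,\frac1{\sqrt n}\sum_{t=1}^nv_tu_t+o_P(1).
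$$
At a fixed law this gives the normal limit with variance $(Ev_t^2)^{-2}\sum_{j\in\mathbb Z}E[v_0u_0v_ju_j]$ (Ibragimov, 1962).

### 2.1 Shuffled Mixing Data Can Look Independent

Say that $(\mathcal M,\mathcal G)$ contains a **$(K,a,b)$-box** if there are disjoint nonempty Borel sets $A_1,\dots,A_K$ and centers $m^\circ,g^\circ\in\mathbb R^K$ with the following property. Every vector in $m^\circ+[-a,a]^K$ lists the values of some $m\in\mathcal M$ that is constant on each $A_j$. The same holds for $g^\circ+[-b,b]^K$ and $\mathcal G$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Suppose $(\mathcal M,\mathcal G)$ contains a $(K,a,b)$-box, $n\ge\max(K,C)$, and*
$$
0<\rho\le c,\qquad \frac{\rho K}{n}\le\frac{c\,ab}{\log^2n}.
$$
*Then there are priors $\pi_0,\pi_1$ on laws with $Y_t,T_t\in\{-1,1\}$ that satisfy (1) and parts 2 and 3 of Assumption 1, such that:*

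1. *under $\pi_0$, the data are i.i.d. and $\theta_0=0$;*
2. *under $\pi_1$, the data are stationary, $\beta(j)\le(2\rho)^j$, and $\theta_0=\rho K/(2n)$;*
3. *the two prior mixtures of the shuffled sample are within $C(\rho+n^{-1/2})$ in total variation.*

*Consequently, for every such box,*
$$
R_n^{\rm blind}(\mathcal M,\mathcal G)\gtrsim n^{-1/2}+\min\Big\{\frac Kn,\frac{ab}{\log^2n}\Big\}.\tag{2}
$$

One side of this comparison is independent. Hence an order-blind confidence interval that is valid under mixing must be wide even at some i.i.d. law. If it has coverage $0.95$ under both priors, then under $\pi_0$ its length is at least $\rho K/(2n)$ with probability at least $0.9-C(\rho+n^{-1/2})$.

The theorem also shows that the product-rate condition of Chernozhukov et al. (2018) does not suffice for order-blind inference. Fix a partition into $K=\lfloor n^{3/5}\rfloor$ cells. Let $\mathcal M$ and $\mathcal G$ be the cellwise constant functions bounded by $1/4$ and $n^{-2/5}$, respectively. Cell means estimate $m_0$ with $L^2$ error $O_P(n^{-1/5}\sqrt{\log n})$, by (B.2) below applied to cell counts and sums. The zero function estimates $g_0$ with error at most $n^{-2/5}$. Both errors vanish and their product is $o_P(n^{-1/2})$. Yet (2) gives $R_n^{\rm blind}\gtrsim n^{-2/5}/\log^2n$.

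### 2.2 First Stage Estimation on the Full Sample

A class $\mathcal F$ $\gamma$-shatters $x_1,\dots,x_K$ if there are levels $r_j$ such that, for every $\sigma\in\{-1,1\}^K$, some $f\in\mathcal F$ has $\sigma_j(f(x_j)-r_j)\ge\gamma$ for all $j$. Let $\operatorname{fat}(\gamma)$ be the supremum of such $K$, and put
$$
\varepsilon_n=\sup\{\gamma>0:\operatorname{fat}(\gamma)\ge n\gamma^2\},\qquad\sup\emptyset=0 .
$$
This is the usual balance between complexity and sample size in regression with an arbitrary design. If $\operatorname{fat}(\gamma)\asymp\gamma^{-r}$, then $\varepsilon_n\asymp n^{-1/(2+r)}$.

Write $q_0=\theta_0m_0+g_0$ for the regression of $Y_t$ on $X_t$. Given a sieve $\mathcal S$, let $\hat m$ and $\hat q$ minimize $\|T-h\|_n^2$ and $\|Y-h\|_n^2$ over $h\in\mathcal S$, to within $1/n$. Choices among minimizers are made after shuffling. Robinson's estimator is
$$
\hat\theta=\frac{\langle T-\hat m,\,Y-\hat q\rangle_n}{\|T-\hat m\|_n^2}.\tag{3}
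$$

**Theorem 2.** *If $\mathcal M=\mathcal G=\mathcal F$ is convex, then*
$$
n^{-1/2}+\frac{\varepsilon_n^2}{\log^2n}\ \lesssim\ R_n^{\rm blind}(\mathcal F,\mathcal F)\ \lesssim\ n^{-1/2}+\varepsilon_n^2\log^6n .
$$
*The constants do not depend on $\mathcal F$. The upper bound does not require convexity and is attained by (3) with a suitable sieve. That estimator has the oracle expansion if $\varepsilon_n\log^3n=o(n^{-1/4})$.*

Thus, up to logarithms, no order-blind debiasing method has a better worst-case rate than plugging in full-sample least squares fits.

For Hölder classes the sieve can be a DNN. Let $\mathcal C^\alpha$ consist of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $1/4$, and whose derivatives of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $1/4$.

**Corollary 1.** *Let $\mathcal M=\mathcal G=\mathcal C^\alpha$. Let $\mathcal S$ be the fully connected ReLU networks of width $\asymp n^{d/(4\alpha+2d)}$ and depth $\lceil C\log n\rceil$, with $C$ large and outputs clipped to $[-1,1]$. Then (3) has risk*
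$$
\lesssim n^{-1/2}+n^{-2\alpha/(2\alpha+d)}\log^5n,
$$
*and has the oracle expansion when $\alpha>d/2$.*

By Theorem 3 below, this risk is optimal among order-blind estimators, up to logarithms, for every $\alpha$. So for bounded outcomes Brown's smoothness threshold $d$ can be lowered to $d/2$, and no order-blind method lowers it further.

### 2.3 Smoothness Thresholds

**Theorem 3.** *Let $\mathcal M=\mathcal C^{s_m}$ and $\mathcal G=\mathcal C^{s_g}$ with $s_m,s_g>0$, and put $s=s_m+s_g$.*

1. *The order-blind risk satisfies*
$$
n^{-1/2}+\frac{n^{-s/(s+d)}}{\log^2n}\ \lesssim\ R_n^{\rm blind}\ \lesssim\ n^{-1/2}+n^{-s/(s+d)}\log^Cn .
$$
*If $s>d$, some order-blind estimator has the oracle expansion.*

2. *If $s>d/2$, an estimator that splits the sample by time has risk $O(n^{-1/2})$ and the oracle expansion. If $s<d/2$, then $\sqrt n\,R_n\to\infty$, even when the data are known to be i.i.d.*

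Part 2 carries the familiar independent-data threshold to this model and serves as the benchmark. For $d/2<s<d$, oracle inference is possible, but every order-blind estimator misses the $\sqrt n$ rate by a power of $n$.

The laws in the lower bound of part 1 have continuously distributed covariates and bounded outcomes. What they exploit is that consecutive covariates fall in the same small cell with probability of order $\rho$. Mixing conditions such as Brown's allow this. A uniform bound on the joint density of $(X_t,X_{t+1})$ would exclude it.

## 3 Conclusion

Under geometric mixing, time order carries information that no function of the unordered sample can replace. Without it, the $n^{-1/4}$ condition is necessary up to logarithms for every bounded convex nuisance class, and the Hölder threshold doubles. Within that limit, full-sample Robinson estimation is rate optimal up to logarithms when the two nuisance functions share a class.

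We have not determined the logarithmic factors or the boundary cases $s=d$ and $s=d/2$. For two unrelated convex classes we prove only the lower bound (2), which Theorem 3 shows to be sharp up to logarithms for Hölder pairs.

## Appendix A. Proof of Theorem 1

That heterogeneity can imitate contagion goes back to Feller (1943) and Bartlett (1964). The Gaussian moment identity in Lemma 2 is of the kind used for permanental processes (McCullagh and Møller, 2006). Here both representations must also satisfy (1) exactly, with different coefficients and with nuisance values inside a given box. We prove three lemmas and then the theorem. All constants in the lemmas are absolute.

### A.1 The dependent process

Take $\rho\le1/10$, and define $\mu$ and $w$ by
$$
K\Big\{\frac{\mu}{(1-\rho)^2}+\frac{\rho}{1-\rho}\Big\}=n,\qquad w=\frac\rho\mu .
$$
Then $(1-3\rho)n\le K\mu\le n$ and $w\le2\rho K/n$. Fix a probability measure $\nu_j$ on each $A_j$ and values $m_j,q_j\in[-1/4,1/4]$.

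A *spell* has a cell $j\in[K]$ and a length $k\ge1$, and is either open or closed. An open type has weight $\mu\rho^{k-1}$ and a closed type has weight $\rho^k/k$. The total weight is
$$
W=K\{\mu/(1-\rho)-\log(1-\rho)\},
$$
and the total of weight times length is $n$.

Within a spell, $X_1,\dots,X_k$ are i.i.d. $\nu_j$ and independent of everything else. The treatments are i.i.d. signs with mean $m_j$. Given the treatments, the outcomes are independent signs. For $i\ge2$, $Y_i$ has mean $q_j+(T_{i-1}-m_j)/2$. The first outcome has mean $q_j$ in an open spell and $q_j+(T_k-m_j)/2$ in a closed spell.

Concatenate i.i.d. spells, with type probabilities proportional to the weights, and take the stationary version of this renewal process.

**Lemma 1.** *Put $\theta_1=\rho K/(2n)$. On $\{X_t\in A_j\}$,*
$$
E[T_t\mid X_t]=m_j,\qquad E[Y_t\mid T_t,X_t]=q_j+\theta_1(T_t-m_j).
$$
*Moreover, $\beta(i)\le(2\rho)^i$ for all $i\ge1$.*

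*Proof.* The spell covering time $t$ has a given type with probability equal to weight times length divided by $n$. So, given cell $j$, it is closed of length one with probability $\rho K/n$. In that case $Y_t$ has conditional mean $q_j+(T_t-m_j)/2$. In every other case $Y_t$ is independent of $T_t$ and has mean $q_j$. Given the cell, the law of $(T_t,X_t)$ is the same in all cases. This proves the first claim.

The weight of length $k+1$ is at most $\rho$ times that of length $k$. So a spell of any age ends with probability at least $1-\rho$. If $r\ge0$ is the last time of the spell covering $0$, then $P(r\ge i)\le\rho^i$.

Condition on $r<i$ and on all data up to $r$. What follows is a fresh sequence of spells. Couple its spell lengths to those of a stationary copy using common uniform variables. At each of the times $r,\dots,i-1$, both processes end a spell with conditional probability at least $1-\rho$, after which we give them identical spells. The coupling therefore fails by time $i$ with probability at most $\rho^{i-r}$. Averaging over $r$ gives $\beta(i)\le(i+1)\rho^i\le(2\rho)^i$. ∎

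### A.2 A Poisson number of spells

Now draw independent Poisson numbers of spells of each type, with means equal to the weights. Different cells are independent. Let $G_{m,q}$ be the mass function of the shuffled list of pairs $(T,Y)$ in a cell with parameters $(m,q)$.

Put $p_m(t)=(1+mt)/2$ and $V(m)=1-m^2$. A list of Poisson$(\mu\lambda)$ many i.i.d. pairs with independent coordinates has mass function
$$
F_{\lambda,m,q}\big((t_i,y_i)_{i\le N}\big)=e^{-\mu\lambda}\frac{(\mu\lambda)^N}{N!}\prod_{i=1}^Np_m(t_i)p_q(y_i).
$$
Let $H$ be the law of $|\xi|^2$, where $\xi$ is circular complex normal with mean $1/(1-\rho)$ and variance $w/(1-\rho)$.

**Lemma 2.** *We have*
$$
G_{m,q}=\sum_{k\ge0}\int\frac1{k!}\Big(\frac{wV(m)}{2\lambda}\Big)^k\partial_m^k\partial_q^kF_{\lambda,m,q}\,H(d\lambda).\tag{A.1}
$$
*For each $\lambda>0$, the $k$th integrand has $\ell^1$ norm at most $\rho^k$.*

*Proof.* In a shuffled list of length $N$, put $f(i)=i'$ if treatment $i'$ enters the mean of outcome $i$. Then $f$ is a partial injection of $[N]$. Its paths are the open spells and its cycles are the closed spells.

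The number of partial injections with $a_k$ paths and $c_k$ cycles on $k$ vertices, for each $k$, is $N!/\prod_k(a_k!\,c_k!\,k^{c_k})$. After shuffling they are equally likely. Dividing the Poisson probability of $(a_k,c_k)_k$ by this count shows that each $f$ has probability
$$
e^{-W/K}\mu^Nw^{|f|}/N!,
$$
where $|f|$ is the number of links.

Given $f$, the list has probability $\prod_ip_m(t_i)$ times one factor for each outcome. That factor is $p_q(y_i)$ if $i$ is outside the domain of $f$, and otherwise
$$
p_q(y_i)+\tfrac12(t_{f(i)}-m)\,\partial_qp_q(y_i).
$$
Expand the product, calling a link *active* when its second summand is chosen. Note that $(t-m)p_m(t)=V(m)\partial_mp_m(t)$.

Fix $k$ active links. The inactive links form a partial injection between two sets of size $N-k$, so their total weight is $B_{N-k}$, where
$$
B_N=\sum_r\binom Nr^2r!\,w^r .
$$
The active links are specified by a $k$-set of treatments, a $k$-set of outcomes and one of $k!$ bijections. Since $p_m$ is affine in $m$, summing over the $k$-set of differentiated treatment factors gives $\partial_m^k/k!$, and likewise for $q$. The probability of the list is therefore
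$$
e^{-W/K}\frac{\mu^N}{N!}\sum_{k=0}^NB_{N-k}\frac{(wV(m)/2)^k}{k!}\,\partial_m^k\partial_q^k\prod_ip_m(t_i)p_q(y_i).
$$

If $\xi_0$ is circular complex normal with mean $1$ and variance $w$, binomial expansion gives $B_N=E|\xi_0|^{2N}$. Completing the square shows that the law of $\xi$ has density $e^{\mu|\cdot|^2-W/K}$ relative to that of $\xi_0$. Hence
$$
e^{-W/K}B_{N-k}=\int e^{-\mu\lambda}\lambda^{N-k}H(d\lambda),
$$
which proves (A.1).

For the norm bound, write
$$
\partial_m^k\prod_ip_m(t_i)=k!\prod_ip_m(t_i)\sum_{|I|=k}\prod_{i\in I}\frac{t_i-m}{V(m)} .
$$
The summands are orthogonal under $\prod_ip_m$, so the $\ell^1$ norm is at most $k!\binom Nk^{1/2}V(m)^{-k/2}$. The same holds for $q$. A Poisson$(\mu\lambda)$ variable has $E[k!\binom Nk]=(\mu\lambda)^k$. The $k$th integrand thus has norm at most $(w\mu/2)^k(V(m)/V(q))^{k/2}\le\rho^k$. ∎

### A.3 Moving the derivatives onto the prior

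Let $L=\lceil14\log n\rceil$. Let $\varphi(\zeta)=c_L(1-\zeta^2)^{2L}$ be a probability density on $[-1,1]$, so that $c_L\le C\sqrt L$. In cell $j$, draw
$$
m=m_j^\circ+a\zeta,\qquad q=g_j^\circ+b\eta/2,\qquad \zeta,\eta\ \text{i.i.d. with density }\varphi.\tag{A.2}
$$

**Lemma 3.** *Under the conditions of Theorem 1, $EG_{m,q}$ is within $Cn^{-3}$ in total variation of a probability mixture of the $F_{\lambda,m,q}$, with $\lambda\in[1/4,4]$ and $(m,q)$ in the support of (A.2).*

*Proof.* Delete from (A.1) the terms with $k>L$ and the region $\lambda\notin[1/4,4]$. That region requires $|\xi-E\xi|>1/2$, so it has $H$-probability at most $e^{-(1-\rho)/(4w)}\le e^{-L}$. By Lemma 2 the deletion costs at most $C(\rho^L+e^{-L})$.

Average the remaining terms over (A.2) and integrate by parts. There are no boundary terms, since $k\le L$. The result is the integral of $F_{\lambda,m,q}$ against $\varphi_\lambda(\zeta,\eta)\,d\zeta\,d\eta\,H(d\lambda)$, where
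$$
\varphi_\lambda(\zeta,\eta)=\sum_{k=0}^L\frac{\tau^k}{k!}\,\partial_\zeta^k\big[V(m_j^\circ+a\zeta)^k\varphi(\zeta)\big]\,\varphi^{(k)}(\eta),\qquad\tau=\frac{w}{\lambda ab}.
$$
This function integrates to one. Since $\tau\le8c/\log^2n$, a small $c$ ensures $256\tau L^2\le1/2$. It remains to show that $\varphi_\lambda$ is almost nonnegative.

The bracket is $c_L$ times a product of at most $6L$ affine factors. Each has slope at most one in absolute value and value at least $(1-\zeta^2)/2$. By the product rule and $V\le1$,
$$
\big|\partial_\zeta^k[V^k\varphi]\big|\le\varphi(\zeta)\Big(\frac{12L}{1-\zeta^2}\Big)^k .
$$
The same bound holds for $\varphi^{(k)}$.

On $[-1/2,1/2]^2$, the terms with $k\ge1$ therefore total at most $(e^{256\tau L^2}-1)\varphi(\zeta)\varphi(\eta)$ in absolute value. So $\varphi_\lambda\ge0$ there. Outside that square,
$$
|\varphi_\lambda|\le c_L^2\sum_{k\le L}\frac{(144\tau L^2)^k}{k!}\big[(1-\zeta^2)(1-\eta^2)\big]^{2L-k}\le2c_L^2(3/4)^L .
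$$
Take the positive part of the mixing measure and normalize it. The total error is at most $CL(3/4)^L\le Cn^{-3}$. ∎

### A.4 Completion of the proof

Let $\pi_1$ be the law of the process in A.1 with parameters drawn independently across cells from (A.2). By Lemma 1 it satisfies (1) with coefficient $\theta_1$ and $g_0=q_j-\theta_1m_j$ on $A_j$. These values lie in the box, because $b/2+\theta_1/4\le b$. Also $Ev_t^2\ge15/16$.

Under every law considered here, the covariates in cell $j$ are independent draws from $\nu_j$. So it suffices to compare the tables that count observations by cell, treatment and outcome. Let $P_1$ be the law of the table under $\pi_1$. Let $Q_1$ be its law in the Poisson scheme of A.2 under the same prior. Let $Q_0$ be its law when the cells independently follow the mixtures of Lemma 3. Then $\mathrm{TV}(Q_0,Q_1)\le Cn^{-2}$.

We use the local limit theorem (Petrov, 1975, Chapter VII):
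$$
\sup_{i\in\mathbb Z}\Big|P(\mathrm{Poisson}(x)=i)-\frac{e^{-(i-x)^2/(2x)}}{\sqrt{2\pi x}}\Big|\le\frac Cx .\tag{A.3}
$$
Under $Q_1$ the total count $N_+$ has mean $n$. Write $N_+=N'+N''$, where $N'\sim\mathrm{Poisson}(K\mu)$ counts the open spells of length one. The independent remainder has variance
$$
K\mu\sum_{k\ge2}k^2\rho^{k-1}+K\sum_{k\ge1}k\rho^k\le C\rho n .
$$
Condition on $N''$, apply (A.3), and use $e^{-x}\ge1-x$. With $\Delta=\rho+n^{-1/2}$, this gives
$$
Q_1(N_+=n)\ge\frac{1-C\Delta}{\sqrt{2\pi n}} .\tag{A.4}
$$
Hence $Q_0(\cdot\mid N_+=n)$ and $Q_1(\cdot\mid N_+=n)$ are within $Cn^{-3/2}$ in total variation.

The law $Q_0(\cdot\mid N_+=n)$ is a mixture of tables from i.i.d. samples. In each, the cell probabilities are proportional to $\lambda_j$, and $T$ and $Y$ are independent within cells. These laws satisfy (1) with $\theta_0=0$, nuisance values in the box, and $Ev_t^2\ge15/16$. Let $\pi_0$ be their mixing distribution.

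It remains to compare $P_1$ with $Q_1(\cdot\mid N_+=n)$. For a set $A$ of tables with total $n$, let $h_J(A)$ be the probability that $J$ i.i.d. spells produce a table in $A$, averaged over the prior. A spell of the stationary process starts at time $1$ with probability $W/n$. Since the total length increases strictly with $J$,
$$
P_1(A)\ge\frac Wn\sum_Jh_J(A),\qquad Q_1(A)=\sum_JP(\mathrm{Poisson}(W)=J)\,h_J(A).
$$
By (A.3), (A.4) and $W\ge(1-3\rho)n$, we get $P_1(A)\ge(1-C\Delta)\,Q_1(A\mid N_+=n)$ for every $A$. This proves part 3.

For (2), take $\rho=\min\{\rho_0,\ cnab/(K\log^2n)\}$. Choose the constant $\rho_0$ small enough that the mixing bound in Assumption 1 holds and the distance in part 3 is at most $1/2$. The two Bayes risks of any order-blind estimator then sum to at least $\theta_1/2$. The term $n^{-1/2}$ needs no box. It is the usual two-point bound in the i.i.d. submodel with constant $X$, binary $T$ and $Y$, fixed nuisance functions and $|\theta_0|\le1/4$. ∎

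## Appendix B. Proofs of Theorem 2 and Corollary 1

Let $\ell=\lceil C\log n\rceil$, with $C$ large enough that $\beta(\ell)\le n^{-4}$. Call intervals of times *separated* if any two are at distance at least $\ell$. We use two standard facts. First, for $r$ separated intervals (Eberlein, 1984),
$$
\mathrm{TV}(\text{joint law of the blocks},\ \text{product of their laws})\le(r-1)\beta(\ell).\tag{B.1}
$$
Second, for $|h|\le B$ and with $\beta(0)=1$, bounding each covariance gives
$$
\operatorname{Var}\sum_{t\le n}h(Z_t)\lesssim n\sum_{j\ge0}\min\{Eh(Z_t)^2,\ B^2\beta(j)\}.\tag{B.2}
$$

### B.1 Simultaneous decoupling

The error in (B.1) is too large for a union bound over exponentially many block configurations. The next lemma pays it only once.

**Lemma 4.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le2/n$ and the following property. For every family of separated intervals in $[n]$ and every event $A$ determined by their blocks,*
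$$
P(A\cap\mathcal E)\le e\,P^*(A),
$$
*where $P^*$ makes the blocks independent and preserves their laws.*

*Proof.* For $i\le t\le n-\ell$, let $P_{it}$ be the joint law of $(Z_{[i,t]},Z_{[t+\ell,n]})$ and let $Q_{it}$ be the product of its two marginals. Let $B_{it}$ be a positive Hahn set for $P_{it}-(1+1/n)Q_{it}$. Then
$$
\frac{P_{it}(B_{it})}{n+1}\le P_{it}(B_{it})-Q_{it}(B_{it})\le\beta(\ell),
$$
and $P_{it}\le(1+1/n)Q_{it}$ off $B_{it}$.

Let $\mathcal E_i$ be the event that no $B_{i't}$ with $i'\ge i$ occurs. It is determined by $Z_{[i,n]}$. Put $\mathcal E=\mathcal E_1$, so that $P(\mathcal E^c)\le n^2(n+1)\beta(\ell)\le2/n$.

For separated intervals $[i_1,t_1]<[i_2,t_2]<\cdots$, we have $\mathcal E_{i_1}\subset B_{i_1t_1}^c\cap\mathcal E_{i_2}$. So, at the cost of a factor $1+1/n$, we can make the first block independent of $Z_{[i_2,n]}$ while keeping the restriction to $\mathcal E_{i_2}$. Repeat at most $n$ times. ∎

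### B.2 Full-sample least squares

A *sieve of complexity $k$* is a class
$$
\mathcal S=\bigcup_{t_1,\dots,t_k\in[n]}\mathcal S(X_{t_1},\dots,X_{t_k}),
$$
where each $\mathcal S(x_1,\dots,x_k)$ has values in $[-1,1]$ and pseudo-dimension at most $k$. In our applications these classes are finite and measurably indexed, or fixed and separable. On any $n$ points, each has a uniform $1/n$-cover of size at most $n^{Ck}$ (Anthony and Bartlett, 1999, Theorem 12.2).

**Lemma 5.** *Suppose such a sieve always contains functions within $\epsilon$ of $m_0$ and of $q_0$ in $\|\cdot\|_n$. Put $\delta^2=k\log^2n/n$. Then (3) has risk $\lesssim n^{-1/2}+\epsilon^2+\delta^2$. It has the oracle expansion if $\epsilon^2+\delta^2=o(n^{-1/2})$.*

*Proof.* Let $e_t$ be $u_t$ or $v_t$, and let $f$ be $m_0$ or $q_0$. We first show that, with probability $1-O(1/n)$,
$$
|\langle e,h-f\rangle_n|\lesssim\delta\|h-f\|_n+\delta^2\qquad\text{for all }h\in\mathcal S.\tag{B.3}
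$$

Fix $t_1,\dots,t_k$. The times at distance less than $\ell$ from one of them contribute $O(k\ell/n)$ to the left side. Divide the other times into residue classes $I$ modulo $\ell$. Merge any $t_i$ less than $\ell$ apart into intervals. For each $I$, these intervals and the single times in $I$ are separated.

Under $P^*$, condition on the covariates at all these times. The $e_t$, $t\in I$, are then independent, bounded and centered. Hoeffding's inequality and the cover give, except with $P^*$-probability $n^{-k-2}$,
$$
\Big|\sum_{t\in I}e_t(h-f)(X_t)\Big|\lesssim\sqrt{k\log n}\,\Big[1+\Big(\sum_{t\in I}(h-f)^2(X_t)\Big)^{1/2}\Big]
$$
for all $h\in\mathcal S(X_{t_1},\dots,X_{t_k})$. Lemma 4 permits a union bound over the $n^k\ell$ choices. Summing over $I$ with Cauchy–Schwarz proves (B.3).

If $h\in\mathcal S$ approximates $m_0$, the definition of $\hat m$ gives
$$
\|\hat m-m_0\|_n^2\le\epsilon^2+2\langle v,\hat m-h\rangle_n+1/n .
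$$
By (B.3), $\Delta_m=\hat m-m_0$ has norm $\lesssim\epsilon+\delta$. So does $\Delta_q=\hat q-q_0$, since $Y-q_0=\theta_0v+u$. Using (B.3) once more,
$$
\hat\theta-\theta_0=\frac{\langle v-\Delta_m,\ u-\Delta_q+\theta_0\Delta_m\rangle_n}{\|v-\Delta_m\|_n^2}
=\frac{\langle v,u\rangle_n+O(\epsilon^2+\delta^2)}{\|v\|_n^2+O(\epsilon^2+\delta^2)}
$$
before truncation.

By (B.2), $\langle v,u\rangle_n$ and $\|v\|_n^2-Ev_t^2$ have mean square $O(1/n)$. If $\epsilon+\delta$ is below a small constant, the denominator exceeds $\kappa/2$ with probability $1-O(1/n)$, and both claims follow. Otherwise truncation alone gives the risk bound. ∎

### B.3 A sieve for an arbitrary class

The next lemma uses the sample compression argument of Moran and Yehudayoff (2016) and Hanneke, Kontorovich and Sadigurschi (2019).

**Lemma 6.** *Suppose $\gamma\ge n^{-1/2}$, $\gamma^2\log^6n\le1$ and $\operatorname{fat}(\gamma)\le n\gamma^2$. Then for $\mathcal M=\mathcal G=\mathcal F$ there is a sieve as in Lemma 5 with $\epsilon\lesssim\gamma$ and $k\lesssim n\gamma^2\log^4n$.*

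*Proof.* On any $2n$ points, $\mathcal F$ has a uniform $4\gamma$-cover whose logarithmic size is at most $C(1+\operatorname{fat}(\gamma))\log^2n$ (Anthony and Bartlett, 1999, Theorem 12.8). Bound this by $\Lambda=C'n\gamma^2\log^2n$, and put $N=\lceil16(\Lambda+1)\rceil\le n$.

Given $N$ points with labels in $\gamma\mathbb Z\cap[-1,1]$, define their *fit* as the first member of the countable dense subclass that is within $\gamma$ of every label. If there is none, the fit is zero.

Fix $f\in\mathcal F$ and a distribution $\nu$ on the sample points. Draw $N$ points from $\nu$. Call the draw bad if some $h\in\mathcal F$ is within $2\gamma$ of $f$ on it but has $\nu(|h-f|>10\gamma)>1/4$.

Given a bad draw, a second draw of size $N$ has at least $N/8$ points with $|h-f|>10\gamma$, with probability at least $1/2$. Some member of the cover of the double draw then differs from $f$ by more than $6\gamma$ at $N/8$ or more points, all in the second half. Under random swaps of corresponding points, this has probability at most $2^{-N/8}$ for each member. So a draw is bad with probability at most $2e^\Lambda2^{-N/8}<1$.

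Label points by rounding $f$. We have shown that, for every $\nu$, some fit is within $10\gamma$ of $f$ with $\nu$-probability at least $3/4$. By the finite minimax theorem, a random fit achieves this accuracy at each sample point with probability at least $3/4$. Take $J$ independent copies, where $J$ is the least odd integer above $8\log n$. By Hoeffding's inequality, with positive probability their median is within $10\gamma$ of $f$ at all $n$ points.

Let the sieve consist of the functions $h+\vartheta h'$ clipped to $[-1,1]$. Here $h$ and $h'$ are medians of $J$ fits with arbitrary labels, and $\vartheta\in\gamma\mathbb Z$ has $|\vartheta|\le\kappa^{-1/2}$. Each function uses $2NJ$ sample points. Given those points there are at most $n^{CNJ}$ functions, so the pseudo-dimension is $\lesssim NJ\log n$. ∎

### B.4 Completion of the proofs

*Proof of Theorem 2.* For the upper bound take $\gamma=\max(2\varepsilon_n,n^{-1/2})$, so that $\operatorname{fat}(\gamma)<n\gamma^2$. If $\gamma^2\log^6n>1$, the bound is trivial. Otherwise apply Lemmas 5 and 6.

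For the lower bound we may assume $\varepsilon_n>0$. Put $\gamma=\varepsilon_n/2$. Then $\mathcal F$ $\gamma$-shatters some $K=\lceil n\gamma^2\rceil\le n$ points at levels $r$. For each $y\in\mathbb R^K$, one of the $2^K$ shattering functions has
$$
\sum_jy_j(f(x_j)-r_j)\ge\gamma\|y\|_1 .
$$
By separation, the convex hull of their value vectors contains $r+[-\gamma,\gamma]^K$. (Mou, Wainwright and Bartlett, 2022, use shattering in convex classes for a different lower bound.) So $(\mathcal F,\mathcal F)$ contains a $(K,\gamma,\gamma)$-box, and (2) applies. ∎

*Proof of Corollary 1.* Fully connected ReLU networks of width $r$ and depth at least $C\log r$ approximate a Hölder ball of smoothness $\alpha$ uniformly to within $O(r^{-2\alpha/d})$ (Kohler and Langer, 2021, Theorem 2). This applies to both $m_0$ and $q_0$. Networks with $U$ parameters and depth $L$ have pseudo-dimension $O(UL\log U)$ (Bartlett et al., 2019). So Lemma 5 applies with $\epsilon\lesssim n^{-\alpha/(2\alpha+d)}$ and $k\lesssim n^{d/(2\alpha+d)}\log^3n$. ∎

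## Appendix C. Proof of Theorem 3

Partition $[0,1]^d$ into $K$ equal cubes. Let $D$ be the dimension of the space of polynomials of degree less than $\max(s_m,s_g)$. On each cube, $m_0$ and $g_0$ equal such polynomials plus Taylor remainders satisfying
$$
|r_m|\le a=CK^{-s_m/d},\qquad|r_g|\le b=CK^{-s_g/d}.
$$

Conversely, let $A_j$ be the concentric cube of half the side. Take disjointly supported smooth bumps equal to one on the $A_j$. Their linear combinations show that the two classes contain a box centered at zero with parameters
$$
(K,\ cK^{-s_m/d},\ cK^{-s_g/d}).\tag{C.1}
$$

### C.1 Cellwise V-statistics

Let $N_j$ be the number of observations in cube $j$, let $\hat P_j$ be their empirical distribution, and let $P_j$ be its population counterpart. For a symmetric function $\psi$ of $M$ observations, define
$$
V_n(\psi)=\frac1n\sum_jN_j\int\psi\,d\hat P_j^M .
$$
For $z$ in cube $j$, put
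$$
\dot\psi(z)=M\int\psi(z,\cdot)\,dP_j^{M-1}-(M-1)\int\psi\,dP_j^M .
$$
The moment calculation in the next proof follows Yoshihara (1976).

**Lemma 7.** *If $|\psi|\le3$, then $E|V_n(\psi)-n^{-1}\sum_t\dot\psi(Z_t)|\le C_MK\log^Mn/n$.*

*Proof.* Expand $\hat P_j^M$ around $P_j^M$. The contribution of cube $j$ to $n$ times the difference is
$$
\sum_{k=2}^M\binom MkN_j^{1-k}U_{jk},\qquad U_{jk}=\sum_{t_1,\dots,t_k}\psi_{jk}(Z_{t_1},\dots,Z_{t_k}).
$$
Here $\psi_{jk}$ is bounded by $3\cdot2^k$, vanishes unless all its arguments lie in cube $j$, and has mean zero in each argument. The contribution is always at most $C_MN_j$ in absolute value.

Write $n_j=EN_j$. Cubes with $n_j\le1$ contribute at most $C_M$ each in expectation. For the others, (B.2) gives $\operatorname{Var}N_j\lesssim n_j\log n$. So by Chebyshev's inequality the event $N_j<n_j/2$ contributes at most $C_M\log n$.

Enlarge $\ell$ by a constant factor so that $n^{2M}\beta(\ell)\le1$. In the expansion of $EU_{jk}^2$, split the $2k$ time indices into clusters at gaps of length at least $\ell$. By (B.1), making the clusters independent costs at most $C_M$ in total. A term with a one-index cluster then vanishes. Every other term has $r\le k$ clusters and size at most $C_M(n_j/n)^r$, and there are at most $C_Mn^r\ell^{2k-r}$ such terms. Thus $EU_{jk}^2\le C_M\ell^{2k}n_j^k$.

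On $N_j\ge n_j/2$, the $k$th term therefore contributes at most $C_M\ell^kn_j^{1-k/2}\le C_M\ell^M$. ∎

### C.2 Proof of part 1

Take $K\asymp n^{d/(s+d)}$. The lower bound follows from (2) and (C.1), with $\nu_j$ uniform on $A_j$.

For the upper bound, consider $M$ observations from one cube. Let $\Pi$ project $\mathbb R^M$ onto the vectors of polynomial values at their covariates, so that $\operatorname{tr}\Pi\le D$. Define
$$
\psi_Y=\frac{T'(I-\Pi)Y}M,\qquad\psi_T=\frac{T'(I-\Pi)T}M,\qquad\hat\theta_M=\frac{V_n(\psi_Y)}{V_n(\psi_T)} .
$$
This estimator is order-blind. Before truncation its error is $V_n(\psi)/V_n(\psi_T)$, where
$$
\psi=\psi_Y-\theta_0\psi_T=M^{-1}(v+r_m)'(I-\Pi)(u+r_g).
$$
Both $\psi$ and $\psi_T$ are bounded by $3$.

Under $P_j^M$, the terms involving $u$ or $v$ have mean zero, so $|\int\psi\,dP_j^M|\le ab$. Conditioning on the first observation gives
$$
\dot\psi(Z_t)=v_tu_t(1-\omega(X_t))+O(M(a+b)),\qquad|E\dot\psi(Z_t)|\le ab,
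$$
where $\omega(x)=E[\Pi_{11}\mid X_1=x]$. We have $0\le\omega\le1$ and, by symmetry, $E\omega(X_t)\le D/M$. Lemma 7 and (B.2) yield
$$
E\big|V_n(\psi)-\langle v(1-\omega),u\rangle_n\big|\le C_M\Big(ab+\frac{a+b}{\sqrt n}+\frac{K\log^Mn}n\Big).\tag{C.2}
$$

Similarly, $E\dot\psi_T(Z_t)=Ev_t^2+O(D/M+a^2)$, and
$$
E|V_n(\psi_T)-E\dot\psi_T(Z_t)|\le C_M(n^{-1/2}+K\log^Mn/n).
$$
Fix a large constant $M$. By Markov's inequality, $V_n(\psi_T)<\kappa/4$ has probability $\lesssim n^{-1/2}+K\log^Mn/n$. Together with (C.2) and truncation, this gives the risk bound.

If $s>d$, the right side of (C.2) is $o(n^{-1/2})$ for each fixed $M$. By (B.2),
$$
nE\langle v\omega,u\rangle_n^2\lesssim\sum_{j\ge0}\min\{D/M,\beta(j)\},
$$
which tends to zero as $M\to\infty$. So does the term $O(D/M)$ in the denominator. All these bounds are uniform over the model. Hence $\hat\theta_{M_n}$ has the oracle expansion when $M_n\to\infty$ slowly enough. ∎

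### C.3 Proof of part 2

*Upper bound.* Suppose $s>d/2$ and take $K\asymp n/\log^3n$. Split the times into their $\ell$ residue classes $\mathcal I$ modulo $\ell$. Let $\Pi_{\mathcal I}$ project onto the piecewise polynomials evaluated in class $\mathcal I$. It has rank at most $DK$. We pool the series estimators of Donald and Newey (1994):
$$
\tilde\theta=\frac{\sum_{\mathcal I}T_{\mathcal I}'(I-\Pi_{\mathcal I})Y_{\mathcal I}}{\sum_{\mathcal I}T_{\mathcal I}'(I-\Pi_{\mathcal I})T_{\mathcal I}} .
$$

By (B.1), each class is within $n^{-3}$ in total variation of an i.i.d. sample. All the statistics below are $O(n)$, so we may compute class by class under independence. Within one class,
$$
T'(I-\Pi)(Y-\theta_0T)-v'u=-v'\Pi u+r_m'(I-\Pi)u+v'(I-\Pi)r_g+r_m'(I-\Pi)r_g .
$$
The first three terms are conditionally centered. Bounding their variances and summing over classes gives a total expected absolute error
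$$
\lesssim\ell\sqrt K+(a+b)\sqrt{n\ell}+nab=o(\sqrt n).
$$

The denominator in one class is $v'v-v'\Pi v+O(a|\mathcal I|)$. Given the covariates, $v'\Pi v$ has mean at most $DK$ and variance $O(K)$. So, except with probability $O(\ell/K)=o(n^{-1/2})$, the pooled denominator is $n\|v\|_n^2+O(\ell K+na)=n\|v\|_n^2+o(n)$. The risk bound and the oracle expansion follow.

*Lower bound.* Suppose $s<d/2$. We adapt the mixture argument of Robins et al. (2009). Take $K\ge n$, and now let $a$ and $2b$ be the half-widths of the box (C.1). Let the data be i.i.d. with $X$ uniform on $\bigcup_jA_j$. For independent uniform signs $\sigma_j$, set
$$
P_\pm(T=t,Y=y\mid X)=\tfrac14\{1+\sigma_j(at\pm by)\}\quad\text{on }A_j,\qquad t,y\in\{-1,1\}.
$$
These laws satisfy (1) with $m_0=a\sigma_j$, $\theta_0=\mp ab/(1-a^2)$ and $|g_0|\le2b$.

Condition on the covariates and consider a cell with $N$ observations. Its two mixture likelihoods, relative to the uniform law on signs, are at least $2^{-N}$. They differ only in terms that are odd in both $a$ and $b$. So they agree for $N\le1$, and otherwise differ by at most $2\cdot3^Nab$. The squared Hellinger distance between the full mixtures is therefore at most
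$$
4a^2b^2K\,E\big[18^N\mathbf 1\{N\ge2\}\big]\lesssim n^2a^2b^2/K,
$$
where $N$ is binomial$(n,1/K)$. This is small when $K$ is a large multiple of $n^{2d/(2s+d)}$, which exceeds $n$. Hence $R_n\gtrsim ab\asymp n^{-2s/(2s+d)}$, and $2s/(2s+d)<1/2$. ∎
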